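\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vk}{\varkappa}
\newcommand{\A}{\mathscr{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title[Extensive Chaos of Memristive Hindmarsh-Rose Equations]{Extensive Chaos of Diffusive Hindmarsh-Rose Equations with Memristors in Two and Three Dimensions for Open Sets of Parameters}
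\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The topological entropy of the global attractor of the diffusive Hindmarsh-Rose equations with memristors is studied on bounded Lipschitz domains $\Omega\subset\R^n$, $n=2,3$, with the Neumann boundary condition. For each of the two dimensions we find a nonempty open set of reaction parameters, independent of the domain, for which the entropy lies between two positive multiples of $|\Omega|\,\eta^{-n/2}$ when the diffusion coefficient $\eta$ is small. The equations have constant coefficients. The lower bound comes from a localized spike which moves chaotically and can be steered through the plane or through space by the choice of its itinerary. The parameters are far from the usual physiological values, and the orbits constructed are unstable.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

The Hindmarsh-Rose equations \cite{HR} (1984) were designed to reproduce neuronal bursting with three variables and polynomial nonlinearities. The memristor of Chua \cite{Chua} (1971) has since been added to many neuron models to account for electromagnetic induction. You \cite{You} combined it with diffusion of the membrane potential in the system
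\begin{equation}\label{HR}
\begin{aligned}
u_t&=\eta\Delta u+au^2-bu^3+v-w+J_e-k_1\varphi(\rho)u,\\
v_t&=\alpha-\beta u^2-v,\\
w_t&=q(u-u_e)-rw,\\
\rho_t&=u-k_2\rho,\qquad\qquad \varphi(\rho)=c+\gamma\rho+\delta\rho^2,
\end{aligned}
\end{equation}
on a bounded Lipschitz domain $\Omega\subset\R^n$, $n\le3$, with $\partial u/\partial\nu=0$ on $\partial\Omega$. The constants $u_e,c,\gamma$ are real and all the others are positive. We call the thirteen constants other than $\eta$ the \emph{reaction parameters}.

The paper \cite{You} concerns the existence and regularity of the global attractor, and it ends by pointing to the patterns and the chaotic regimes that the attractor may contain. Chaos of the kinetic equations gives only spatially homogeneous solutions, whose entropy does not grow with the domain. A chaotic medium is expected to behave differently: distant regions should produce information independently, so that the entropy is proportional to the volume. This property is called \emph{extensive chaos}, see Ruelle \cite{Ru} and Cross and Hohenberg \cite{CH}.

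Upper bounds of this type are known for many parabolic equations \cite{CE}. Lower bounds are rare. Bunimovich and Sinai \cite{BS} treated coupled map lattices. Mielke and Zelik \cite{MZ,ZM} treated equations whose coefficients depend periodically on space and time, so that the chaotic cells are pinned to a lattice. Such coefficients can be generated by auxiliary equations, but the resulting system is then made for the purpose. Without pinning, the positions of the cells are neutral variables, and arbitrarily weak interactions can eventually bring the cells together. Turaev and Zelik \cite{TZ} overcame this difficulty for a quintic Ginzburg-Landau equation with broken phase symmetry on the line. For a constant-coefficient model taken from the applications, we know of no proof in dimension two or three.

In this paper we prove extensive chaos for \eqref{HR} in these two dimensions. For $n=2$ and for $n=3$ there is a nonempty open set of reaction parameters such that, on every bounded Lipschitz domain,
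\[
c_1|\Omega|\,\eta^{-n/2}\le\htop\le c_2|\Omega|\,\eta^{-n/2}\qquad\text{for all sufficiently small }\eta,
\]
with positive constants $c_1,c_2$ independent of $\Omega$. Decreasing $\eta$ is equivalent to dilating $\Omega$. The precise statement is Theorem \ref{main}. In our parameter sets $b$ is small and $a$ is large, and nothing is claimed for the physiological values or for typical initial data.

The memristor enters the proof twice. Together with $v$ and $w$ it makes the translation eigenvalue of a stationary spike fourfold degenerate, so that the velocity of the spike obeys a third-order equation. The quadratic term of $\varphi$ then supplies a gyroscopic force, which we tune to create a saddle-focus homoclinic orbit to circular or helical motion. The resulting horseshoe allows the spike to be steered in every direction.

Two ideas are borrowed. The degenerate translation eigenvalue was used by Chirilus-Bruckner, van Heijster and Rademacher \cite{CHR} to obtain chaotic motion of a single front on the line. Keeping chaotic cells apart by the choice of their symbolic itineraries is the strategy of \cite{TZ}, which we implement with unstable disks as in the theory of blenders \cite{BD}. The new difficulty is that the motion must be controlled in $n$ directions while the orientation of each spike is also neutral. In dimension three the leading-order velocity equation has moreover no nonplanar hyperbolic periodic orbit, and a higher-order term has to be used.

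Section 2 contains the formulation and the results that we cite. Section 3 gives the upper bound. The velocity equation is derived in Section 4 and analyzed in Section 5. Many spikes are put together in Section 6, and the main theorem is proved in Section 7.

\section{\textbf{Formulation and Preliminaries}}

The Neumann heat semigroup is a compact positive contraction semigroup on $C(\overline\Omega)$, see \cite{Ni}. Thus \eqref{HR} defines a smooth local semiflow $S(t)$ on $C(\overline\Omega)^4$.

\begin{definition}
The attractor $\A$ is the set of values of all solutions $\R\to C(\overline\Omega)^4$ that are bounded for all time. We write $\htop$ for the topological entropy of $S(1)$ on $\A$.
\end{definition}

This is the set of complete trajectories bounded in $L^2(\Omega)^4$, which is the attractor considered in \cite{You}. Indeed $\varphi$ is bounded below, so such a trajectory satisfies $|u|_t\le\eta\Delta|u|-|u|+C+|v-w|$. The $L^2$--$L^\infty$ bound $Ct^{-n/4}$ of the heat semigroup is integrable at $t=0$, so $u$ is bounded. Then $v,w,\rho$ are bounded as well, and all components are continuous by parabolic regularity. No result of \cite{You} is used below.

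We use the standard theory of invariant manifolds and their fibrations \cite{HPS}, the roughness of exponential dichotomies \cite[Section 7.6]{He}, and the following four results.

\begin{proposition}[\cite{Kw,CGNT}]\label{ground}
For $n=2,3$ the equation $\Delta Q-Q+Q^2=0$ has a positive, radially decreasing Schwartz solution. The operator $\mathcal L=-\Delta+1-2Q$ has one negative eigenvalue, which is simple, and its kernel is spanned by $\partial_1Q,\dots,\partial_nQ$. The rest of its spectrum is positive and bounded away from zero.
\end{proposition}

\begin{proposition}[\cite{SSW}]\label{cm}
Let a smooth semilinear parabolic equation be equivariant under an isometric action of a Lie group $G$. Let $x_*$ be an equilibrium with compact isotropy group, such that $gx_*$ is near $x_*$ only when $g$ is near that group. Suppose that the spectrum at $x_*$ in $\{\re\lambda\ge0\}$ is a spectral set with a projection $\Pi$ of finite rank. Suppose also that $gx_*$, $g\Pi g^{-1}$ and $gx$ for $x\in\operatorname{ran}\Pi$ are smooth in $g$. Then for each $k$ there is a $G$-invariant, locally invariant $C^k$ manifold through $Gx_*$, tangent to $\operatorname{ran}\Pi$ and of class $C^k$ in the parameters. The action on it is $C^k$, and the flow is a skew product over an equivariant ordinary differential equation on a slice.
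\end{proposition}

\begin{proposition}[\cite{Be}]\label{bel}
A smooth vector field is locally $C^1$ conjugate to its linear part at a hyperbolic equilibrium if the eigenvalues satisfy $\re\lambda_i\ne\re\lambda_j+\re\lambda_k$ whenever $\re\lambda_j<0<\re\lambda_k$.
\end{proposition}

\begin{proposition}[\cite{Lin,Beyn}]\label{lin}
Let an analytic one-parameter family of vector fields have a homoclinic orbit to a hyperbolic equilibrium. Suppose that the tangent spaces of the stable and unstable manifolds along it share only the flow direction, and that the parameter splits these manifolds with nonzero speed. Then the periodic orbits that go once around the loop, for nearby parameters, form one curve parametrized by the period $T\in(T_0,\infty)$. They tend to the loop as $T\to\infty$.
\end{proposition}

The curve in Proposition \ref{lin} is obtained from the implicit function theorem and is therefore analytic.

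\section{\textbf{Uniform Estimates and Upper Bound of Entropy}}

\begin{lemma}\label{cpt}
The set $\A$ is compact in $C(\overline\Omega)^4$, and its norm is bounded in terms of the reaction parameters alone. Any uniformly bounded family of forward orbits starting in a compact set has relatively compact range.
\end{lemma}

\begin{proof}
For a bounded complete solution let $M=\sup|u|$. The components $v,w,\rho$ are exponential averages of the past of polynomials in $u$, so $|v|+|w|+|\rho|\le C(1+M^2)$. Hence
\[
u_t=\eta\Delta u-bu^3-k_1(\varphi(\rho)-\min\varphi)u+R,\qquad |R|\le C(1+M^2).
\]
Comparison with spatially constant solutions gives $bM^3\le C(1+M^2)$, which bounds $M$. By compactness of the heat semigroup and Duhamel's formula, the values of $u$ lie in a compact set. The averages $v,w,\rho$ then lie in closed convex hulls of compact sets. A diagonal argument shows that $\A$ is closed. The same reasoning applies to forward orbits.
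\end{proof}

In particular the uniform topology and the $L^2$ topology give the same entropy on $\A$.

\begin{theorem}\label{upper}
There are $C,\kappa>0$, depending only on the reaction parameters, such that $\htop\le C\mathcal N$, where $\mathcal N$ is the number of Neumann eigenvalues of $-\eta\Delta$ below $\kappa$.
\end{theorem}

\begin{proof}
Let $g=(u,y)$ be the difference of two solutions on $\A$, and use $L^2$ norms. By Lemma \ref{cpt},
\[
\|u_t-\eta\Delta u\|\le C\|g\|,\qquad \|y_t+\operatorname{diag}(1,r,k_2)y\|\le C\|u\|.
\]
Fix $T$ with $e^{-T\min\{1,r,k_2\}}\le1/8$, and let $P$ project onto the $\mathcal N$ lowest modes. On $[0,T]$ we have $\|g(t)\|\le C\|g(0)\|$ and
\[
\|(I-P)u(t)\|\le(e^{-\kappa t}+C/\kappa)\|g(0)\|,\qquad \|Pu_t\|\le C_\kappa\|g(0)\|.
\]
Taking $\kappa$ and then $m$ large, we obtain
\[
\|g(T)\|\le\tfrac14\|g(0)\|+C\max_{1\le i\le m}\|Pu(iT/m)\|.
\]
So any subset of $\A$ can be divided into at most $C^{m\mathcal N}$ pieces whose images under $S(T)$ have at most half its diameter. Iteration gives $T\htop\le m\mathcal N\log C$.
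\end{proof}

\section{\textbf{Spike Solutions and the Velocity Equation}}

From now on $n\in\{2,3\}$. Take $k_1=\alpha=J_e=1$ and
\[
r=d_1=\tfrac12,\qquad d_2=1,\qquad k_2=d_3=2.
\]
Until Section 7 we also take $b=0$. Let $s,\tau<0$ be small, and let $A=(A_1,A_2,A_3)$ be near $A^0=(\frac16,-2,\frac{16}3)$. Substitute
\[
u=-(1+sU),\quad w=-\tfrac qr(1+sY_1+u_e),\quad v=\alpha-\beta(1+2sY_2),\quad \rho=-\tfrac1{k_2}(1+sY_3).
\]
Choose $q=rA_1$, $\beta=-A_2/2$ and $\varphi=\varphi_0+s(A_3Y_3+\tau Y_3^2)$. Then $q,\beta$ and $\delta=k_2^2\tau/s$ are positive. The constants $a,\varphi_0,u_e$ can be used to prescribe a quadratic polynomial in $U$ with leading coefficient $-as>0$. So, for $\eta=\Lambda$ large, \eqref{HR} becomes
\begin{equation}\label{sys}
\begin{aligned}
U_t&=\Lambda(\Delta U-U+U^2)-A_1(Y_1-U)-A_2(Y_2-U-\tfrac s2U^2)\\
&\qquad-A_3(1+sU)(Y_3-U)-\tau(Y_3^2-U^2)-s\tau UY_3^2,\\
\partial_tY_2&=U+\tfrac s2U^2-Y_2,\qquad \partial_tY_j=d_j(U-Y_j)\quad(j=1,3).
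\end{aligned}
\end{equation}
This system makes sense for all small $\mu=(A-A^0,s,\tau)$. The letters used for the original coefficients are free for other purposes until Section 7.

Let $L_\Omega$ be the linearization at zero. Since $\sum|A_j|<8$, comparison with $e^{-t/8}(1,2,2,2)$ shows that for $\Lambda\ge25$, on every domain,
\begin{equation}\label{rest}
\|e^{tL_\Omega}\|\le2e^{-t/8}\quad\text{in the maximum norm}.
\end{equation}
Put $L_j(\lambda)=-\lambda/(\lambda+d_j)$ and $P(\lambda)=\lambda+\sum A_jL_j(\lambda)=\sum P_i\lambda^i$. The value $A^0$ is chosen so that
\begin{equation}\label{P0}
P(\lambda)=\frac{\lambda^4}{(\lambda+d_1)(\lambda+d_2)(\lambda+d_3)}=\lambda^4-\tfrac72\lambda^5+\cdots\qquad(A=A^0).
\end{equation}
Let $\Phi_t$ be the local semiflow of \eqref{sys} on $X=C_0(\R^n)^4$. At $\mu=0$ it has the equilibrium $x_*=(Q,Q,Q,Q)$.

\begin{lemma}\label{red}
Fix $\Lambda$ large. For small $\mu$ there is a locally invariant manifold $\M\subset X$ of dimension $4n$ near the translates of $x_*$. It is invariant under Euclidean motions and has any prescribed finite smoothness. Define the position $p$ by $\int U\,\nabla Q(\cdot-p)=0$, and let $V=p'$. Then $(p,V,V',V'')$ are coordinates on $\M$, and $V$ obeys an $O(n)$-equivariant equation of third order.

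Along complete orbits in $\M$ the linearized semiflow has an invariant splitting $E^+\oplus T\M\oplus E^-$. Here $E^+$ is one-dimensional and exponentially expanded, $E^-$ is exponentially contracted, and the projections are bounded and norm continuous.
\end{lemma}

\begin{proof}
A number $\lambda\ne-d_j$ is in the spectrum of the linearization $L$ at $x_*$ exactly when $-P(\lambda)/\Lambda$ is in the spectrum of $\mathcal L$. For real $\kappa$ with $|\kappa|$ large, $P(\lambda)=-\kappa$ has three roots near the $-d_j$ and one near $-\kappa$. By Proposition \ref{ground}, the spectrum of $L$ therefore consists of a simple positive eigenvalue, the eigenvalue zero, and a set in $\{\re\lambda\le-1/4\}$.

By \eqref{P0}, the solutions in the generalized kernel have $U=-p(t)\cdot\nabla Q$, with $p$ a polynomial of degree at most three. All eigenfunctions concerned, and their adjoints, are Schwartz functions. Apply Proposition \ref{cm}, and then take an equivariant center manifold of the equation on the slice. This gives $\M$. The description of the generalized kernel shows that $(p,V,V',V'')$ are coordinates.

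Let $\Pi$ be the center-unstable projection of $L$. The constant sequence of operators $e^{tL}\Pi$ has an exponential trichotomy. For large $t$ the trichotomy survives perturbations of norm $2\|e^{tL}(I-\Pi)\|$, because this number is exponentially small while the center part grows polynomially. Translate the time-$t$ derivatives along an orbit in $\M$ back to the origin. Translations act continuously on the range of $\Pi$, so the resulting operators are such a perturbation if $\mu$ and the neighborhood defining $\M$ are small. Roughness gives the splitting. Its center part is $T\M$, by growth rates and dimension.
\end{proof}

Give $V,V',V''$ the weights $1,2,3$, and write $O_k$ for terms of weight at least $k$. Put
\[
\Gamma=|V|^2V'-(V\cdot V')V.
\]
Equivariant polynomials are combinations of $V,V',V''$ with coefficients depending on their inner products. So the velocity equation has the form
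\begin{equation}\label{vel}
V'''+a_3V''+a_2V'+a_1V+a_4|V|^2V-a_5(|V|^2V)'+a_6\Gamma=O_5,
\end{equation}
with coefficients smooth in $\mu$. For $n=3$, let $a_7$ be the coefficient of the weight-five term $|V|^2V''$ when that term is moved to the left.

\begin{lemma}\label{coef}
At $\mu=0$ we have $a_1=a_2=a_3=a_4=a_6=0$, $a_5>0$, and for $n=3$ also $a_7>0$. The map $(A,s)\mapsto(a_1,a_2,a_3,a_4)$ is a local diffeomorphism. On the curve where these four coefficients vanish,
\[
s=\tfrac3{16}\tau+O(\tau^2),\qquad a_6=c_*\tau+O(\tau^2),\qquad c_*>0.
\]
\end{lemma}

\begin{proof}
For $s=\tau=0$, the polynomial $\lambda^3+a_3\lambda^2+a_2\lambda+a_1$ is the numerator of $P(\lambda)/\lambda$. So $A\mapsto(a_1,a_2,a_3)$ is an affine bijection which sends $A^0$ to zero. Restrict $\mu$ to the surface $a_1=a_2=a_3=0$, parametrized by $(s,\tau)$.

On $\M$ at $p=0$ write $U=Q+\phi$, so that $\phi\perp\nabla Q$. Time differentiation acts as the operator $\D=\mathcal X-V\cdot\nabla$, where $\mathcal X$ is the vector field of \eqref{vel}. We compare Taylor coefficients in $(V,V',V'',\mu)$. On Taylor polynomials of fixed order $\D$ is nilpotent, so $L_j(\D)$ is defined by its power series. Eliminating the $Y_j$ gives
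\begin{multline}\label{jet}
P(\D)U+\tfrac12sA_2L_2(\D)U^2+(sA_3+2\tau)UL_3(\D)U+\tau(L_3(\D)U)^2\\
=\Lambda(-\mathcal L\phi+\phi^2)+O(s\tau).
\end{multline}
The operator $\D$ does not lower weight. Wherever $a_4=0$, it raises weight.

For radial $F,G$, set $m=\int\partial_1F\,\partial_1G$ and $m'=\int\partial_1^2F\,\partial_1^2G$. Then
\[
-\int F(x-y)\nabla G(x)\,dx=my-\tfrac16m'|y|^2y+O(|y|^5).
\]
Substitute $y=p(t+t')-p(t)$ and differentiate in $t'$. For $i=1,2,3,4$, the quantity $-\int\D^iF\,\nabla G$ equals respectively
\begin{equation}\label{two}
mV,\qquad mV',\qquad mV''-m'|V|^2V,\qquad mV'''-2m'(|V|^2V)'.
\end{equation}
Below, $(m,m')$ refers to the pair $(Q,Q)$, and $(\tilde m,\tilde m')$ to $(Q,Q^2)$.

\emph{Step 1: $\mu=0$.} The function $\phi$ has no constant or linear terms, so $P(\D)\phi$ and $\phi^2$ are $O_4$. Also $P(\D)Q=a_4|V|^2V\cdot\nabla Q+O_4$. Pairing \eqref{jet} with $\nabla Q$ gives $a_4=0$, and inverting $\mathcal L$ gives $\phi=O_4$. Hence
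\[
-\int\big(\D^4Q-\tfrac72\D^5Q\big)\nabla Q=O_6.
\]
By \eqref{two}, $a_5=2m'/m$ and $a_6=0$. In $-\int\D^5Q\,\nabla Q$ the term $|V|^2V''$ has coefficient $2m'$ from $mV''''$ and $-\frac{10}3m'$ from $|y|^2y$. So $a_7=\frac72\cdot\frac43m'/m>0$.

\emph{Step 2: first order in $(s,\tau)$.} Work modulo terms quadratic in $(s,\tau)$. The stationary profile is then unchanged, so $\phi=O_1$, and $\phi=O_4$ at order zero. After pairing \eqref{jet} with $-\nabla Q$, all terms containing $\phi$ are $O_4$. On a curve with $a_4=0$ they are $O_5$. To these accuracies,
\begin{equation}\label{proj}
-\int\Big(P(\D)Q+\tilde P(\D)Q^2+\tau(L_3(\D)Q)^2\Big)\nabla Q=0,
\end{equation}
where $\tilde P=\frac12sA_2L_2+(\frac12sA_3+\tau)L_3$. Here we used $Q\nabla Q=\frac12\nabla Q^2$ and the symmetry of \eqref{two} in $F$ and $G$. The cubic coefficient of $\tilde P$ is $\tilde P_3=\frac23s-\frac18\tau$.

For the last term in \eqref{proj}, denote directional derivatives by subscripts. Rotation invariance and $\int Q_1^2Q_{11}=0$ give
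\[
\int Q_aQ_bQ_{cd}=\sigma_0\big[(a\cdot b)(c\cdot d)-\tfrac12(a\cdot c)(b\cdot d)-\tfrac12(a\cdot d)(b\cdot c)\big],
\]
and taking traces,
\[
n(n-1)\sigma_0=\int|\nabla Q|^2\Delta Q=\tfrac23(n-1)|S^{n-1}|\int_0^\infty Q'(r)^3r^{n-2}\,dr<0.
\]
We have $\D Q=-Q_V$, $\D^2Q=-Q_{V'}+Q_{VV}$ and $\D^3Q=-Q_{V''}+3Q_{VV'}-Q_{VVV}$. The part of $(L_3(\D)Q)^2$ which is odd in $x$ is therefore
\[
\tfrac14Q_VQ_{VV}-\tfrac1{16}\big(2Q_{V'}Q_{VV}+6Q_VQ_{VV'}\big)+O_5.
\]
Its integral against $\nabla Q$ is $\sigma_0\Gamma/16+O_5$.

The coefficients of $V''$ and $|V|^2V$ in \eqref{proj} now give
\[
P_3m+\tilde P_3\tilde m=0,\qquad ma_4=-\tilde P_3\,(\tilde m'-\tilde mm'/m).
\]
Let $M_j=\int|k|^{2j}|\widehat Q|^2$. Since $\widehat{Q^2}=(1+|k|^2)\widehat Q$, the number $\tilde m'm-\tilde mm'$ is a positive multiple of $M_1M_3-M_2^2>0$. Thus $\partial_sa_4\neq0$, which gives the local diffeomorphism, and $a_4=0$ on a curve $s=\frac3{16}\tau+O(\tau^2)$. On that curve, the coefficient of $\Gamma$ in \eqref{proj} gives $a_6=-\sigma_0\tau/(16m)+O(\tau^2)$.
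\end{proof}

Let $\ve B>0$ be small. On the curve of Lemma \ref{coef} choose $\tau<0$ with $2a_6/a_5=-\ve B/2$, and put $\kappa^2=2/a_5$. For small $h>0$ adjust $(A,s)$ so that
\[
a_1=2\ve h^3,\qquad a_2=(5+\ve B)h^2,\qquad a_3=b_0h^2,\qquad a_4=-\ve h/\kappa^2,
\]
where $b_0$ will be chosen later. Then $s<0$, so these are parameters of \eqref{HR}, apart from $b=0$. Replace $V(t)$ by $h\kappa V(ht)$. On bounded sets, \eqref{vel} becomes a smooth $O(h)$ perturbation of
\begin{equation}\label{model}
V''+V-2\xi V=z,\qquad z'=\ve\big[\xi V-B(V'-\tfrac12\Gamma)\big],\qquad \xi=|V|^2-2.
\end{equation}
For $n=3$, the determinant $W=\det(V,V',V'')$ satisfies
\begin{equation}\label{wr}
W'=-h\big(b_0+a_7\kappa^2|V|^2\big)W+O(h^2),
\end{equation}
with $a_7>0$ evaluated at $h=0$. In particular $W$ is a first integral of \eqref{model}.

\section{\textbf{Chaotic Motion of a Single Spike}}

Where $V$ and $V'$ are independent, $SE(n)$ acts freely on the states $(p,V,V',V'')$. We call the quotient the \emph{shape space}. A solution over a periodic orbit $\mathcal P$ in shape space is moved by an element of $SE(n)$ in each period, called its \emph{holonomy}. Suppose that the rotation angle of the holonomy is not a multiple of $\pi$. For $n=2$, the \emph{pole} of the solution is the fixed point of the holonomy. For $n=3$, we require a nonzero translation along the screw axis, and the pole is the unit vector in the direction of that translation. If $\mathcal P$ is hyperbolic, a solution over a homoclinic orbit of $\mathcal P$ converges exponentially to solutions over $\mathcal P$ as $t\to\pm\infty$.

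\begin{definition}\label{steer}
A velocity equation is \emph{steerable} if it has such a hyperbolic periodic orbit $\mathcal P$ and a transverse homoclinic orbit whose two limiting poles are different. For $n=3$ we also require that the angle between them is less than $1/10$.
\end{definition}

For $n=2$, identify $\R^2$ with $\mathbb C$ and put $J=\im(\overline VV')$, so that $\Gamma=iJV$. For $n=3$, put $V\times V'=J\mathbf n$ with $|\mathbf n|=1$. The normal component of $z$ is $W/J$, and
\begin{equation}\label{normal}
\mathbf n'=WJ^{-2}\,V\times\mathbf n.
\end{equation}
Identify the plane $\mathbf n^\perp$ with $\mathbb C$ by parallel transport, and let $z$ now denote the tangential component. In both dimensions \eqref{model} becomes
\begin{equation}\label{pl}
V''+V-2\xi V=z,\qquad z'=\ve\big[\xi V-B(V'-\tfrac i2JV)+8\vk J^{-3}iV\big],
\end{equation}
where $\vk=W^2/(8\ve)$ for $n=3$ and $\vk=0$ for $n=2$.

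Let $\theta=\arg V$ and $Z=\sqrt2e^{-i\theta}z$. Then $(\xi,\xi',J,Z)$ are five real coordinates on the shape space of \eqref{pl}. For $\vk=0$, the circular motion $V=\sqrt2e^{it}$, $z=0$ is an equilibrium there. It continues to $\vk\neq0$ with $\xi=0$ and $z=\ve\vk V+O(\ve^2)$, and for $W\neq0$ it describes a helix in $\R^3$. Let $\y\in\R^5$ be the deviation from this equilibrium. We shall use
\[
\mathcal E=\tfrac12|V'-iV|^2-\tfrac12\xi^2,\qquad H=\mathcal E+J-2-\re(\overline Vz),
\]
which satisfy
\begin{equation}\label{ids}
\mathcal E'=\re\big(\overline{(V'-iV)}\,z\big),\qquad H'=-\ve\big(\xi(2+\xi)-\tfrac12B\xi'\big).
\end{equation}

At $\vk=0$, with $j=J-2$, the linearization is
\[
\xi''=4\xi+4j+2\re Z,\qquad j'=\im Z,\qquad Z'=-iZ+\ve\big[2\xi-B(\tfrac12\xi'-i\xi)\big].
\]
For $\ve=0$ the eigenvalues are $\pm2,0,\pm i$. The eigenvector for $0$ has $(\xi,j,Z)=(-1,1,0)$. After complexification, the eigenvector for $-i$ has
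\begin{equation}\label{ev}
(\xi,j,Z,\overline Z)=(-\tfrac35,\tfrac12,1,0).
\end{equation}
The corresponding left eigenvectors are $dH$ and $dZ$. So these eigenvalues continue as
\begin{equation}\label{eig}
\lambda_0=2\ve+O(\ve^2),\qquad \lambda_1=-i+\ve\nu+O(\ve^2),\qquad \nu=-\tfrac65-\tfrac9{10}iB.
\end{equation}
The trace is zero, so the eigenvalues near $\pm2$ have sum $\frac25\ve+O(\ve^2)$. For small $\ve>0$ the equilibrium is hyperbolic, with $\dim\W^u=2$ and $\dim\W^s=3$, and Proposition \ref{bel} applies. The eigenvalues nearest to the imaginary axis are the stable pair $\lambda_1,\overline{\lambda_1}=-\sigma\mp i\omega$.

Let $\mathcal C,\W^{cu},\W^{cs}$ be the center, center-unstable and center-stable manifolds continued from $\ve=0$. They are smooth in $(\ve,B,\vk)$.

\begin{lemma}\label{hom}
There is $B_0>0$ with the following property. For $\vk=0$ and small $\ve>0$, there is $B=B_0+o(1)$ for which \eqref{pl} has a homoclinic orbit in shape space such that
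\begin{enumerate}
\item[(i)] the tangent spaces of $\W^u$ and $\W^s$ share only the flow direction;
\item[(ii)] the orbit is not in the strong stable manifold;
\item[(iii)] $\W^{cu}$ is transverse to $\W^s$ along it;
\item[(iv)] each of $B$ and $\vk$ splits $\W^u$ and $\W^s$ with nonzero speed.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the slow flow.} At $\ve=0$, both $z$ and $H$ are constant. Add $O(\ve)$ affine functions of $\y$ to $Z$ and $H$, so that the results $\hat Z,\hat H$ vanish at the equilibrium and their differentials are left eigenvectors. If $\theta'_*$ is the equilibrium value of $\theta'$, then
\begin{equation}\label{hat}
\hat Z'=\big(\lambda_1-i(\theta'-\theta'_*)\big)\hat Z+O(\ve|\y|^2),\qquad \hat H'=\lambda_0\hat H+O(\ve|\y|^2).
\end{equation}
Indeed, the remainders are smooth, vanish identically for $\ve=0$, and vanish to second order at $\y=0$.

On $\mathcal C$ use the coordinates $(\hat Z,\hat H)/\ve$ and the time $\ve t$. On bounded sets the remainders in \eqref{hat} become $O(\ve)$ in $C^1$. Without them, $|\hat Z|$ contracts and $\hat H$ expands at rates of order one. The only unbounded coefficient is a constant rotation, which does not affect the estimates for the variational equation. Hence the stable and unstable manifolds inside $\mathcal C$ converge, in these coordinates, to $\{\hat H=0\}$ and $\{\hat Z=0\}$. The convergence is $C^1$ on bounded sets, also with respect to $B$ and $\vk$.

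\emph{Step 2: the fast excursion.} For $\ve=0$ there is a homoclinic solution with the dark soliton profile
\[
V_0=e^{it}(\tanh t-i),\qquad z=0,\qquad J=2,\qquad \xi=-\sech^2t.
\]
Put $\Xi=V_0'-iV_0=e^{it}\sech^2t$, $\Theta(t)=\int_{-\infty}^t\Xi$ and $I=\Theta(\infty)=\pi/\sinh(\pi/2)$. Then $2\xi V_0=\Xi'+i\Xi$.

Consider orbits in $\W^{cu}\cap\W^{cs}$ near $V_0$, with the origin of time fixed by $\xi'=0$. As $t\to\pm\infty$ they are asymptotic to orbits in $\mathcal C$. Let $\ve(\zeta_\pm,\mathfrak h_\pm)$ be the values at time zero of $(\hat z,\hat H)$ on those orbits. Here $\hat z=e^{i\theta}\hat Z/\sqrt2$, with the phases of the limiting circles of $V_0$. By \eqref{pl}, the first variation of $z$ with respect to $\ve$ is
\[
\zeta(t)=\zeta_-+\vk V_0+\tfrac12\Xi+(\tfrac i2-B-\vk)\Theta.
\]

The function $\mathcal E$ is critical at the equilibrium, so $d\mathcal E=O(e^{-2|t|})$ along $V_0$. Hence the first variation of $\mathcal E$ tends to zero at $-\infty$ on $\W^{cu}$, and at $+\infty$ on $\W^{cs}$. By \eqref{ids}, the linearized condition for an orbit of $\W^{cu}$ to lie in $\W^{cs}$ is therefore $\re\int\overline\Xi\zeta=0$. This is a nontrivial equation, so it defines the tangent space of the intersection, and the intersection is transverse. Now
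\[
\re\int\overline\Xi\zeta=I\re\zeta_-+\tfrac12I^2(B_0-B-\vk),\qquad I^2B_0=\tfrac43+\int_0^\infty K(t)\sin t\,dt,
\]
where $K(t)=\int\sech^2t'\sech^2(t'+t)\,dt'$. The function $K$ is positive and decreasing on $(0,\infty)$, so $B_0>0$. With errors $O(\ve)$ in $C^1$, the connecting orbits are thus described by
\begin{equation}\label{scat}
\begin{gathered}
\re\zeta_-=\tfrac12I(B+\vk-B_0),\qquad \zeta_+=\zeta_-+(\tfrac i2-B-\vk)I,\\
\mathfrak h_+=\mathfrak h_-+c(B,\vk),
\end{gathered}
\end{equation}
for a smooth function $c$.

\emph{Step 3.} By Step 1, a homoclinic orbit requires $\zeta_-=0$ and $\mathfrak h_+=0$, up to errors that are $o(1)$ in $C^1$. Together with \eqref{scat}, these equations are nondegenerate in $(\zeta_-,\mathfrak h_-,B)$ and also in $(\zeta_-,\mathfrak h_-,\vk)$. The implicit function theorem gives the orbit and (iv).

Moving along $\W^u$ changes $\mathfrak h_-$ and hence $\mathfrak h_+$, which proves (i). Since $\zeta_+\to(\frac i2-B_0)I\neq0$, (ii) holds. Modulo the flow direction, $T\W^{cu}\cap T\W^s$ is the line on which $\im\zeta_-$ varies. Its dimension is that of a transverse intersection, which proves (iii).
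\end{proof}

\begin{lemma}\label{shift}
Along this homoclinic orbit, as $\ve\to0$,
\[
\int_{\R}(V+V'')\,dt\to-\frac{I(B_0+i)}{2\nu}\neq0,\qquad \int_{\R}\Big(\frac{4V}{J^2}+V''\Big)dt\to-\frac{3IB_0}{2\nu}\neq0.
\]
\end{lemma}

\begin{proof}
Each integrand has the form $e^{i\theta}G(\y)/\sqrt2$ with $G(0)=0$. The linear parts of $G$ are $4\xi+Z$ and $4\xi+Z-2j$. Their values on \eqref{ev} are $\chi=-\frac75$ and $\chi=-\frac{12}5$. On $V_0$ both integrands equal $\Xi'+i\Xi$, whose integral is $iI$.

By the preceding proof, $|\y(t)|\le C(e^{-|t|}+\ve e^{-\ve|t|})$. Thus the quadratic terms of $G$ contribute $O(e^{-t_1}+\ve)$ on $|t|\ge t_1$. Expand the linear part in left eigenvectors $l$. If $l$ has eigenvalue $\lambda$, then
\[
(e^{i\theta}l(\y))'=(\lambda+i)e^{i\theta}l(\y)+O(|\y|^2).
\]
So the components with $\lambda\ne\lambda_1$ also contribute $O(e^{-t_1}+\ve)$.

For the remaining component, \eqref{hat} gives $\hat z'=(\lambda_1+i)\hat z+O(\ve|\y|^2)$. Integrate this over $|t|\ge t_1$, let $\ve\to0$, and then let $t_1\to\infty$. The integral of $\hat z$ tends to $-(\zeta_+-\zeta_-)/\nu$. The two limits are therefore $iI-\chi(\frac i2-B_0)I/\nu$, and \eqref{eig} gives the stated values.
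\end{proof}

Fix a small $\ve$. For $n=2$, the point $p+V'$ is the center of a circular motion. By the first integral in Lemma \ref{shift}, the two limiting circles of the homoclinic solution have different centers.

For $n=3$, continue the homoclinic orbit to small $W>0$ by adjusting $B$. Properties (i)--(iv) persist. The axis of the helix is $\mathbf n+\frac14WV'\times\mathbf n+O(W^2)$. By \eqref{normal}, the derivative of this vector is $\frac14W(4J^{-2}V+V'')\times\mathbf n$ to first order in $W$. The homoclinic orbit depends smoothly on $W$ and converges exponentially. So, by the second integral, the two limiting axes make an angle $cW+O(W^2)$ with $c>0$.

\begin{lemma}\label{horse}
Equation \eqref{model} is steerable for $n=2$. For $n=3$ it is steerable within a level set $W=W_0>0$, and $\mathcal P$ can be chosen so that the mean $\langle|V|^2\rangle$ over its continuation $\mathcal P_W$ has nonzero derivative at $W_0$.
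\end{lemma}

\begin{proof}
\emph{Step 1: the horseshoe.} This is Shilnikov's construction \cite{Sh}, and we record the estimates that are needed. By Proposition \ref{bel}, near the equilibrium the flow is $x'=A^ux$, $y'=A^sy$ on $\R^2\times\R^3$. Take a section $\{(X(a),y)\}$, $a\in\R$, through the point $(X(0),0)$ of the homoclinic orbit. The flow for a fixed time maps it back near the equilibrium, by a $C^1$ map $(G^u,G^s)$ with $G^u(0)=0$. Successive returns with local passage times $T_k$ satisfy
\[
G^u(a_k,y_k)=e^{-T_{k+1}A^u}X(a_{k+1}),\qquad y_{k+1}=e^{T_{k+1}A^s}G^s(a_k,y_k).
\]

Put $T^N=T^0+2\pi N/\omega$, $T_k=T^N+t_k$ and $(a_k,y_k)=e^{-\sigma T^N}(\tilde a_k,\tilde y_k)$. As $N\to\infty$, the equations converge in $C^1$ on bounded sets to the uncoupled system
\[
DG^u(0)(\tilde a_k,\tilde y_k)=0,\qquad \tilde y_k=e^{t_kA^s}y_*.
\]
Here $y_*$ lies in the leading stable eigenplane, and $y_*\neq0$ by (ii). By (i) we can eliminate $\tilde a_k$. By (iii) the remaining equation is $Ce^{-\sigma t_k}\sin\omega t_k=0$ with $C\ne0$, if $T^0$ is suitably chosen.

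The implicit function theorem in $\ell^\infty$ now gives an orbit for each sequence of choices $t_k\approx0$ or $t_k\approx\pi/\omega$. The linearized equations have no nonzero bounded solution. Thus a constant sequence gives a hyperbolic periodic orbit $\mathcal P$, and changing one symbol gives a transverse homoclinic orbit. The coupling is between neighbors and has Lipschitz constant $o(1)$. Hence the sum over $k$ of the deviations from the data of $\mathcal P$, omitting the exceptional index, is $o(1)$.

\emph{Step 2: the poles.} Let $G_0$ be $SE(2)$ acting on the plane, or $SO(3)$ acting on the sphere. The moving frame solves an equation $g'=g\,\mathfrak a(\y)$ in $G_0$. At the equilibrium it is a uniform rotation $R(t)$ about a point $o$, with angular speed $\omega_*$. Along the homoclinic orbit of the equilibrium, $g(t)R(-t)\to g_\pm$. We showed above that $g_*=g_-^{-1}g_+$ moves $o$, and that for $n=3$ it moves $o$ by $O(W)$.

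Up to a fixed conjugation, the change of frame during a return of total duration $T$ is $g(T)+o(1)$, where $g(T)=g_*R(T)$. It is Lipschitz in the data of the return, uniformly in $N$. This holds because $R$ is bounded and the local passage is the sum of two exponentially decaying tails.

At $W=0$ we have $\omega_*=1$ and $\omega=1+\frac9{10}B\ve+O(\ve^2)$. So $\pi\omega_*/\omega$ is near $\pi$ and different from it. For one of the two admissible durations $T,T'$, the angle of $g$ therefore stays a positive distance from $\pi\mathbb Z$, uniformly in $N$ and in small $W$. Call this duration $T$ and use it for $\mathcal P$.

Let $o_T$ be the fixed point of $g(T)$ nearest to $o$. Its distance from $o$ is comparable to $\operatorname{dist}(g_*o,o)$. By Step 1, the distance between the two limiting poles is
\[
\operatorname{dist}(g(T')o_T,o_T)+o(1)=\operatorname{dist}(R(T'-T)o_T,o_T)+o(1).
\]
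This is bounded below as $N\to\infty$, and for $n=3$ it is $O(W)$. For $n=3$ the helix has a nonzero axial speed $v_0$, since $W\neq0$. The displacement in one period is $Tv_0o+O(1)$, so the translation along the axis $o_T$ is nonzero for large $N$. Taking first $W$ small and then $N$ large proves steerability.

\emph{Step 3: the mean speed.} On a periodic orbit, \eqref{ids} gives
\[
\langle|V|^2\rangle=2-\tfrac12\langle\xi^2\rangle<2.
\]
Apply Proposition \ref{lin} with the parameter $\vk$, using (i) and (iv). Along the resulting analytic curve, $\langle|V|^2\rangle\to2$ as the period tends to infinity. So this mean is not constant on any arc. The continuation $\mathcal P_W$ is such an arc. After an arbitrarily small change of $W_0$ the derivative is nonzero, and steerability is preserved.
\end{proof}

\begin{theorem}\label{single}
For $n=2$ and for $n=3$ there is a small $\mu$, with $s,\tau<0$, for which the velocity equation \eqref{vel} is steerable.
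\end{theorem}

\begin{proof}
For $n=2$, all requirements persist under small smooth perturbations of \eqref{model}. So we take $b_0=0$ and $h$ small.

For $n=3$ and $h=0$, the orbits $\mathcal P_W$ form a normally hyperbolic cylinder with a transverse homoclinic cylinder. Both persist for small $h$, together with their fibers. By \eqref{wr}, the return map on the cylinder is
\[
W\mapsto W-hT_WW\big(b_0+a_7\kappa^2\langle|V|^2\rangle_W\big)+O(h^2)
\]
in $C^1$, where $T_W$ is the period. Choose $b_0$ so that the bracket vanishes at $W_0$. By Lemma \ref{horse} this zero is simple. So there is a hyperbolic periodic orbit at $W_h=W_0+O(h)$.

The homoclinic cylinder joins the fiber over $W$ to a fiber over $W+O(h)$. If $W_h$ attracts within the cylinder, take the connection that leaves the fiber over $W_h$. Otherwise take the connection that arrives at it. This is a transverse homoclinic orbit.

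On its slow end, $W$ moves monotonically through an interval of length $O(h)$. The rotation of the frame in each period fixes its own axis, which is a smooth function of $W$. Hence the axis changes by only $O(h)$ along the slow end. The angle between the two poles thus converges to its value for $h=0$. The remaining conditions are open.
\end{proof}

\section{\textbf{Steering of Many Spikes}}

Fix $\mu$ as in Theorem \ref{single}. Let $\HH_0\subset\M$ be the set of states over $\mathcal P$, and let $\HH$ consist of $\HH_0$ and the states over the homoclinic orbit. Both sets are invariant under $SE(n)$ and the flow, and both are compact modulo translations.

Lemma \ref{red} and hyperbolicity in shape space give an invariant, equivariant splitting
\[
X=E^u_x\oplus E^c_x\oplus E^s_x,\qquad x\in\HH,
\]
with uniformly continuous projections $\Pi_x^u,\Pi_x^c,\Pi_x^s$ and with $\dim E^u_x<\infty$. The space $E^c_x$ is tangent to the leaf $\{g\Phi_tx: g\in SE(n),\,t\in\R\}$, so it grows at most linearly in time. Using also \eqref{rest}, fix $T$ and $M\ge8$ such that $F=\Phi_T$ satisfies
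\begin{equation}\label{rates}
\|(DF|_{E^u})^{-1}\|\le\frac1M,\quad \|DF|_{E^c}\|\le\frac M4,\quad \|DF|_{E^s}\|\le\frac14,\quad \|e^{TL_\Omega}\|\le\frac14.
\end{equation}

Let $\delta>0$ be small. An \emph{itinerary} is a finite sequence $x^k\in\HH$ with $\|x^{k+1}-Fx^k\|\le\delta^2$. For $x\in\HH_0$, let $\mathsf c(x)$ be the pole if $n=2$, and the position if $n=3$.

\begin{lemma}\label{itin}
There are $c_0,C_0>0$ and, for each small $\delta$, an integer $L\le C_0\log(1/\delta)$ with the following property. For any $x\in\HH_0$ and $o\in\R^n$ there are two itineraries from $x$, of length $L$, which end in $\HH_0$ and satisfy
\[
|\mathsf c(x^L)-o|\le\max\{|\mathsf c(x)-o|-c_0,\;C_0L\}.
\]
At some step, one of them is in $\HH_0$ while the other is over a fixed compact arc of the homoclinic orbit.
\end{lemma}

\begin{proof}
We build the itineraries from blocks of $K\approx C\log(1/\delta)$ steps. In a \emph{rest} we follow the solution in $\HH_0$. In an \emph{excursion} we jump to a homoclinic solution asymptotic to it in the past, whose central part falls near the middle of the block. At the end of the block we jump to its forward limit. Exponential convergence makes both jumps smaller than $\delta^2$.

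Delaying the excursion by one period applies the holonomy to it. The angle of the holonomy is not a multiple of $\pi$. So, with a bounded delay, the pole can be moved within angle $\pi/3$ of any prescribed direction, in the plane or on the sphere.

One itinerary begins with a rest and the other with an excursion. This gives the last assertion. For the later blocks we use the following elementary fact. If $\Delta$ makes an angle at most $\pi/3$ with $o-\mathsf c$, then
\begin{equation}\label{aim}
|\mathsf c+\Delta-o|\le\max\{|\mathsf c-o|-\tfrac14|\Delta|,\;2|\Delta|\}.
\end{equation}

For $n=2$, all excursions move the pole by the same distance. By \eqref{aim}, five excursions aimed at $o$ more than compensate for the first block.

For $n=3$, let $\mathbf e$ be a unit vector pointing from $\mathsf c(x)$ to $o$. Let $\vartheta$ be its angle with the pole, and let $\alpha\in(0,1/10)$ be the angle in Definition \ref{steer}. An excursion can raise $\cos\vartheta$ to at least $\cos\vartheta\cos\alpha+\frac12\sin\vartheta\sin\alpha$. For $\vartheta\in[\pi/4,\pi]$ this is an increase by a fixed positive amount. So a fixed number $I_1$ of blocks brings the pole within $\pi/4$ of $\mathbf e$.

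Then rest for $I_2$ blocks. The total displacement $\Delta$ is a fixed positive multiple of $I_2K$ times the pole, plus $O((I_1+1)K)$. If $I_2$ is large, $\Delta$ makes an angle less than $\pi/3$ with $\mathbf e$, and \eqref{aim} applies.
\end{proof}

Now let $\Omega$ contain disjoint balls $B(o_j,3R)$, $1\le j\le N$. Take cutoffs $\chi_j=\chi((\cdot-o_j)/R)$, where $0\le\chi\le1$, $\chi=1$ on the unit ball, and $\chi$ is supported in the ball of radius two. Put $\chi_0=1-\sum\chi_j$.

A \emph{configuration} is a tuple $\x=(x_j)$ in $\HH$ with $|p(x_j)-o_j|\le C_1L$, where $C_1$ is a large fixed constant. For any tuple in $X$ write $[\x]=\sum\chi_jx_j$. Let $f$ be the reaction term of \eqref{sys}. Let $\tilde F$ be the time-$T$ map on $\Omega$ of the system with a cubic polynomial reaction term $\tilde f$.

\begin{lemma}\label{loc}
Fix $\delta$. If $R$ is large and $\tilde f$ is close to $f$, then for all $\Omega,N$, all configurations $\x$, and all $\phi\in C(\overline\Omega)^4$,
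\begin{align*}
\|\tilde F[\x]-[F\x]\|&\le\delta^2,\\
\|\chi_jD\tilde F([\x])\phi-DF(x_j)\chi_j\phi\|&\le\delta^2\|\phi\|,\\
\|\chi_0D\tilde F([\x])\phi-e^{TL_\Omega}\chi_0\phi\|&\le\delta^2\|\phi\|.
\end{align*}
Moreover, $D^2\tilde F$ is bounded on a ball around $[\x]$, with radius and bound independent of $\delta,\Omega,N,\x$.
\end{lemma}

\begin{proof}
By compactness, the functions $\Phi_tx_j$, $0\le t\le T$, tend to zero outside $B(o_j,R)$ as $R\to\infty$, uniformly in $\x$. The interior gradient estimate for the heat equation bounds the commutator of $\Delta$ with a cutoff, applied to a bounded solution, by $CR^{-1}(1+t^{-1/2})$. Hence $\sum\chi_j\Phi_tx_j$ solves the equation on $\Omega$ with a residual $o(1)(1+t^{-1/2})$ in the maximum norm.

Let $\phi(t)$ solve the linearized equation on $\Omega$. In the same way, $\chi_j\phi(t)$ solves the linearization at $\Phi_tx_j$ on $\R^n$, and $\chi_0\phi(t)$ solves the linearization at zero on $\Omega$. In both cases the residual is $o(1)(1+t^{-1/2})\|\phi\|$.

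The heat semigroups are contractions, and the supports of $\chi_1,\dots,\chi_N$ are disjoint. So Gronwall's inequality gives all the assertions, with constants independent of $\Omega$ and $N$.
\end{proof}

Enlarge $R$ so that, outside $B(o_j,R)$, the states $x_j$ and the unit vectors of $E^u_{x_j}$ and $E^c_{x_j}$ are at most $\delta^2$. Define
\[
|\phi|_{\x}=\max_j\big\{\|\chi_0\phi\|,\ \|\Pi^u_{x_j}\chi_j\phi\|,\ \|\Pi^c_{x_j}\chi_j\phi\|,\ \|\Pi^s_{x_j}\chi_j\phi\|\big\}.
\]
Then $\frac14\|\phi\|\le|\phi|_\x\le C\|\phi\|$. Give $E^u_\x=\prod E^u_{x_j}$ the maximum norm, and put $\Pi^u_\x\phi=(\Pi^u_{x_j}\chi_j\phi)_j$.

A \emph{disk at} $\x$ is the image of a map $\Psi$ from the closed $\delta$-ball of $E^u_\x$ into $C(\overline\Omega)^4$ such that
\[
\Pi^u_\x(\Psi(\xi)-[\x])=\xi,\qquad |\Psi(\xi)-\Psi(\bar\xi)|_\x\le\|\xi-\bar\xi\|,\qquad |\Psi(0)-[\x]|_\x\le\delta.
\]
A disk is compact and lies within $8\delta$ of $[\x]$. Disks exist, since $\xi\mapsto\Pi^u_\x[\xi]$ is close to the identity on $E^u_\x$, while the other components of $[\xi]$ are small.

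\begin{lemma}\label{disk}
Fix $C_2$ and let $\delta$ be small. For every disk at $\x$ there are states $\hat x_j=g_j\Phi_{t_j}Fx_j$ with the following properties. The time $t_j$, the rotation angle of $g_j$, and the displacement of $p(Fx_j)$ under $g_j$ are at most $C\delta$. For any configuration $\x'$ with $\|x'_j-\hat x_j\|\le C_2\delta^2$, the image of the disk under $\tilde F$ contains a disk at $\x'$.
\end{lemma}

\begin{proof}
Here $o(1)$ refers to $\delta\to0$ and is uniform in $\Omega,N,\x$. By Lemma \ref{loc} and continuity of the projections, $\tilde F$ acts on differences of points within $8\delta$ of $[\x]$ as the block diagonal operator in \eqref{rates}, up to an error $o(1)$. This remains true if the images are measured at any configuration within $O(\delta)$ of $F\x$.

Put $\psi=\tilde F\Psi(0)-[F\x]$. Its unstable components are $o(\delta)$. Its stable components and $\chi_0\psi$ are at most $\delta/4+o(\delta)$, and its center components are $O(\delta)$. Choose $\hat x_j$ on the leaf through $Fx_j$ with
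\[
\hat x_j-Fx_j=\Pi^c_{Fx_j}\chi_j\psi+o(\delta).
\]
This removes the center components up to $o(\delta)$, and so
\begin{equation}\label{half}
|\tilde F\Psi(0)-[\x']|_{\x'}\le\delta/2.
\end{equation}

Consider $\Upsilon(\xi)=\Pi^u_{\x'}(\tilde F\Psi(\xi)-[\x'])$. It is the sum of a constant of norm at most $\delta/2$, a linear isomorphism whose inverse has norm at most $2/M$, and a map with Lipschitz constant $o(1)$. By the contraction principle, $\Upsilon^{-1}$ is defined on the $\delta$-ball of $E^u_{\x'}$. It takes values in the $\delta$-ball of $E^u_\x$ and has Lipschitz constant at most $3/M$.

Set $\Psi'=\tilde F\circ\Psi\circ\Upsilon^{-1}$. The first disk condition holds by definition. The components other than the unstable ones have Lipschitz constant at most $(M/4+o(1))\cdot3/M<1$, which gives the second. The third follows from \eqref{half} and $\|\Upsilon(0)\|\le\delta/2$.
\end{proof}

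\section{\textbf{Extensive Entropy of the Global Attractor}}

\begin{theorem}\label{main}
Let $n=2$ or $n=3$. There are a nonempty open set $\mathcal O_n$ of admissible reaction parameters and constants $R_*,c_*>0$ with the following property. If the reaction parameters lie in $\mathcal O_n$, $\eta>0$, and the bounded Lipschitz domain $\Omega\subset\R^n$ contains $N$ disjoint balls of radius $R_*\sqrt\eta$, then the attractor of \eqref{HR} satisfies
\[
\htop\ge c_*N.
\]
Consequently, for these parameters there are $c_1,c_2>0$, independent of $\Omega$, such that
\[
c_1|\Omega|\le\liminf_{\eta\to0}\eta^{n/2}\htop\le\limsup_{\eta\to0}\eta^{n/2}\htop\le c_2|\Omega|.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the parameters.} Rescale space so that $\eta=\Lambda$. Choose $\mu$ by Theorem \ref{single}, then $T$, then a small $\delta$, and then $R$. The corresponding reaction parameters satisfy all the sign conditions except that $b=0$. Keep the affine substitution of Section 4 fixed. Nearby reaction parameters then give a cubic polynomial $\tilde f$ near $f$. Let $\mathcal O_n$ be the part with $b>0$ of a neighborhood in which Lemma \ref{loc} holds, and put $R_*=3R/\sqrt\Lambda$.

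\emph{Step 2: one round.} Suppose that we have a disk at $\x$, where $x_j\in\HH_0$ and $|\mathsf c(x_j)-o_j|\le C_0L+1$. For each $j$, choose either of the two itineraries $(x_j^k)$ of Lemma \ref{itin} with target $o_j$.

Apply Lemma \ref{disk} $L$ times, using configurations of the form $g_j^k\Phi_{t_j^k}x_j^k$. Here $g_j^k$ and $t_j^k$ accumulate the corrections supplied by the lemma. This is possible because Euclidean motions are isometries of $X$ that commute with the flow, while $\Phi_t$ is uniformly Lipschitz on $\HH$ for $|t|\le1$. Thus the jumps of the itinerary remain $O(\delta^2)$.

All positions stay within $O(L)$ of $o_j$, which fixes the constant $C_1$. The accumulated corrections move them by $O(L^2\delta)$, and this tends to zero with $\delta$. By Lemma \ref{itin}, the round ends with a disk at a configuration that satisfies the same assumptions as $\x$.

\emph{Step 3: counting.} Start with one disk and repeat Step 2, making $N$ independent binary choices in each round. By compactness, every infinite sequence of choices is realized by a point of the initial disk whose orbit meets all the successive disks. These orbits are uniformly bounded.

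Suppose that two sequences first differ in some round, at the index $j$. At some step of that round, one $j$-th reference state is in $\HH_0$ and the other is over a fixed compact arc of the homoclinic orbit. Their distance is at least a constant $s_0>0$ independent of $\delta$. For small $\delta$, the two orbits are then at distance at least $s_0/2$. So $m$ rounds produce $2^{Nm}$ orbits that are $s_0/2$-separated within $mL$ iterates of $S(T)$.

By Lemma \ref{cpt}, the closure $\mathcal B$ of the union of all these discrete orbits is compact and forward invariant. The entropy of $S(T)$ on $\mathcal B$ equals its entropy on $\bigcap_kS(kT)\mathcal B$, see \cite[Corollary 8.6.1]{Wa}. This intersection consists of bounded complete orbits, so it lies in $\A$. Therefore
\[
\htop\ge\frac{N\log2}{LT}.
\]

\emph{Step 4.} As $\eta\to0$, a cubic lattice provides $(1-o(1))|\Omega|(2R_*\sqrt\eta)^{-n}$ disjoint balls in $\Omega$. This gives the lower limit. The upper limit follows from Theorem \ref{upper} and Weyl's law for the Neumann Laplacian on a Lipschitz domain.
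\end{proof}

\textbf{Conclusions}. For open sets of reaction parameters, the attractor of the diffusive Hindmarsh-Rose equations with memristors has entropy of the order of the area in dimension two, and of the volume in dimension three. The lower bound needs no regularity of the domain beyond the Lipschitz condition and no symmetry. The balls in Theorem \ref{main} may be placed anywhere, and outside them the solutions constructed stay close to rest. The attractor therefore contains regimes in which chaotic and quiescent regions coexist for all time.

The method has limits. The parameter sets come from a perturbation argument near a degenerate spike, and they do not contain the values commonly used in simulations. Each spike is unstable, so the theorem describes invariant subsets of the attractor and not the behavior of typical solutions. The steering mechanism uses rotation, and the one-dimensional axon is not treated here.

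\end{document}
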